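\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}

\title{An Urn Proof of the Regret Lower Bound for Intersecting Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recommender that learns a group's tastes from its members must make mistakes on that group. Ling and Ziani proved that, over $T$ rounds, every policy incurs regret at least $V_{\max}\sqrt{\alpha_kT}/(16e)$ on some instance, for a group with arrival rate $\alpha_k$ and valuations in $[0,V_{\max}]$. We give a self-contained proof that uses no divergence, likelihood ratio, or testing inequality. Following a construction from statistical learning, we let group members draw their valuations of one item from an urn of random signs. The benchmark exploits the sum of all the signs, while the policy can exploit only the sum of those drawn so far. Since a sum of $d$ signs has size of order $\sqrt d$, the theorem follows by subtraction. The proof covers the full parameter range, replaces $16e$ by $40$, and allows the policy to see the scores of unserved items.
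\end{abstract}

\section{Introduction}
\label{sec:intro}
A recommendation platform can perform well on average while serving some demographic groups poorly. Ling and Ziani~\cite{lz} measure this through \emph{group regret}, which compares the welfare of each of several overlapping groups with that of its best fixed slate. Their Theorem~8 limits what any policy can promise. If slates contain $K$ of $n>K$ items and a group has arrival rate $\alpha_k\ge1/T$, then some instance forces regret at least $V_{\max}\sqrt{\alpha_kT}/(16e)$ on that group.

Bounds of this kind are usually proved by showing that two nearby instances are hard to tell apart. The work lies in controlling the distance between two distributions over histories and turning that distance into a probability of error. For this theorem, neither step is needed. We choose the instance at random so that the advantage of one item over the others is proportional to a sum of fair signs, most of which the policy never sees. The only fact about learning that we then use is that an unseen sign has mean zero.

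\paragraph{Summary of contributions.}
\begin{itemize}
\item Section~\ref{sec:model} recalls the parts of the model of~\cite{lz} on which the lower bound depends.
\item Section~\ref{sec:main} proves the lower bound from the second and fourth moments of a sum of signs (Theorem~\ref{thm:main}).
\item Section~\ref{sec:slates} notes that using several urns multiplies the bound by $\min\{K,n-K\}$ (Proposition~\ref{prop:slates}).
\end{itemize}

\section{Related Work}
\label{sec:related}
\noindent\textbf{Regret Lower Bounds through Testing:}
The proof in~\cite[Appendix~B.1]{lz} follows the standard method for bandits~\cite{acfs,bcb,ls}. It builds two environments, estimates a Bernoulli Kullback--Leibler divergence, extends the estimate to adaptive histories by the chain rule, and applies the Bretagnolle--Huber inequality. One can substitute Pinsker's inequality, or reveal all scores and use the Hellinger or $\chi^2$ divergence between product laws~\cite[Chapter~2]{tsybakov}. These are the simplest earlier routes we know. Each needs a one-round divergence estimate, a rule for combining rounds, and an inequality from divergence to testing error.

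\smallskip
\noindent\textbf{Random Signs in Statistical Learning:}
Closest to our argument is an excess-risk lower bound in Sridharan's thesis~\cite{sridharan}. It samples uniformly from a finite set of randomly signed points and averages over the signs that the sample misses; see also Liang, Rakhlin, and Sridharan~\cite[Theorem~13]{lrs}. Our urn is the one-dimensional case of that construction, and we claim no novelty for the device. Our contribution is to show that it proves the theorem of~\cite{lz} in full, including adaptive slates, random arrivals, and the constant. Discarding unread signs and bounding the rest by a second moment is also the idea behind O'Donnell and Servedio's inequality for decision trees~\cite{os}.

\smallskip
\noindent\textbf{Prediction with Expert Advice:}
Fair coins and Khintchine's inequality give a classical $\Omega(\sqrt T)$ bound against the best action \emph{in hindsight}~\cite{cbl}. That instance has zero group regret, because the group benchmark uses expected valuations and all the coins have the same mean. Drawing with replacement from a fixed urn turns the fluctuation of the coins into a difference in means.

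\section{Model}
\label{sec:model}
We use the model of~\cite{lz}, with one user $i_t$ in each round $t\in\{0,\dots,T-1\}$. We write $[n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$.

\paragraph{Users and Group Membership}
Users have i.i.d.\ attribute vectors. The attributes of user $i$ determine the set $\mathcal G_i$ of groups containing that user, and groups may overlap arbitrarily. Group $g_k$ is \emph{active} in round $t$ if $g_k\in\mathcal G_{i_t}$, an event of probability $\alpha_k$.

\paragraph{Items and Valuations}
User $i$ has a valuation, or score, $v_{ij}\in[0,V_{\max}]$ for each item $j\in[n]$. Given the attributes, all valuations are independent, with laws determined by the item and the user's attributes. Let $v^*_{j,k}$ be the mean valuation of item $j$ among members of $g_k$.

\subsection{Feedback and Recommendation Policies}
In round $t$, a possibly randomized policy sees $\mathcal G_{i_t}$, serves a slate $S_t\subseteq[n]$ of size $K$, and earns welfare $W_t=\sum_{j\in S_t}v_{i_tj}$. Under the \emph{selected-item feedback} of~\cite{lz}, it then sees the scores of the items in $S_t$. Under \emph{full feedback}, it then sees all $n$ scores. A policy can ignore the extra scores, so a lower bound under full feedback covers both cases.

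\subsection{Benchmarks and Metrics}
The best fixed slate for $g_k$ has expected welfare $v_k^{*,K}:=\max_{|S|=K}\sum_{j\in S}v^*_{j,k}$.

\begin{definition}[Group Regret~\cite{lz}]
The regret of a policy on group $g_k$ is
\[
R_k(T):=\sum_{t=0}^{T-1}\E\bigl[\mathbf 1\{g_k\in\mathcal G_{i_t}\}\,(v_k^{*,K}-W_t)\bigr].
\]
\end{definition}

\section{The Cost of Unseen Valuations}

\subsection{Limits of Learning a Group's Preferences}
\label{sec:main}
Since $40<16e$, the following statement contains~\cite[Theorem~8]{lz}.

\begin{theorem}[Group lower bound]
\label{thm:main}
Let $1\le K<n$, and fix any population in which $g_k$ has arrival rate $\alpha_k\in(0,1]$, with $\alpha_kT\ge1$. For every policy, even with full feedback, there are valuation laws under which
\[
R_k(T)\ge\frac{V_{\max}}{40}\sqrt{\alpha_kT}.
\]
\end{theorem}

We need one estimate, the simplest case of Khintchine's inequality, and we include its classical derivation~\cite{littlewood}. A sum $Z$ of $d$ independent fair signs is symmetric, with $\E Z^2=d$ and $\E Z^4=3d^2-2d\le3d^2$. H\"older's inequality $(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4$ and Cauchy--Schwarz therefore give
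\begin{equation}
\label{eq:signs}
\sqrt{d/3}\ \le\ \E|Z|=2\,\E[Z]_+\ \le\ \sqrt d .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Rescale so that $V_{\max}=1$. Let $m=\alpha_kT\ge1$ and $M=\lceil6m\rceil\le7m$.

\smallskip
\noindent\emph{The instance.}
Fill an urn with $M$ numbered tickets bearing independent fair signs $\xi=(\xi_1,\dots,\xi_M)$, and let $X$ be the sum of the signs. Each member of $g_k$ independently draws a uniform ticket, with replacement, and values item~$1$ at $1$ if its sign is positive and at $0$ otherwise. All other valuations equal $1/2$.

Each fixed $\xi$ gives an instance of the model, with $v^*_{1,k}=\frac12+\frac X{2M}$. Since $1\le K<n$, a slate can include or omit item~$1$, so $v_k^{*,K}=\frac K2+\frac{[X]_+}{2M}$. Let $A_t$ be the indicator that $g_k$ is active in round $t$ and $1\in S_t$. The slate is chosen independently of the current user's draw. Averaging the regret over $\xi$ thus gives
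\begin{equation}
\label{eq:regret}
\E_\xi R_k(T)=\frac1{2M}\sum_{t=0}^{T-1}\bigl(\alpha_k\,\E[X]_+-\E[A_tX]\bigr).
\end{equation}

\noindent\emph{Unseen signs have mean zero.}
Let $D_t$ be the set of tickets drawn before round $t$, and let $X_t=\sum_{\ell\in D_t}\xi_\ell$. The set $D_t$ is independent of $\xi$, and $\E|D_t|\le\alpha_kt$. Condition on the policy's randomness, the users' attributes, and the numbers and signs of the tickets drawn before round $t$. This fixes $A_t$ and leaves the signs outside $D_t$ fair. Hence
\begin{equation}
\label{eq:unseen}
\E[A_tX]=\E[A_tX_t]\le\alpha_k\,\E[X_t]_+\le\frac{\alpha_k}2\,\E\sqrt{|D_t|}\le\frac{\alpha_k}2\sqrt{\alpha_kt}.
\end{equation}
The first inequality holds because $A_t=0$ unless $g_k$ is active in round $t$, an event independent of $X_t$. The second is~\eqref{eq:signs} given $D_t$, and the third is concavity of the square root.

\smallskip
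\noindent\emph{Subtraction.}
By concavity again, the average of $\sqrt{\alpha_kt}$ over $0\le t<T$ is at most $\sqrt{m/2}$. Substituting \eqref{eq:signs} and~\eqref{eq:unseen} into~\eqref{eq:regret} yields
\[
\E_\xi R_k(T)\ge\frac m{4M}\Bigl(\sqrt{M/3}-\sqrt{m/2}\Bigr)
\ge\frac1{28}\Bigl(\sqrt{2m}-\sqrt{m/2}\Bigr)
=\frac{\sqrt m}{28\sqrt2}>\frac{\sqrt m}{40}.
\]
Some fixed $\xi$ has regret at least this average.
\end{proof}

The set $D_t$ does not depend on what the policy serves, so adaptivity needs no separate treatment. Random arrivals need no concentration bound either, since only the mean of $|D_t|$ is used.

\subsection{Dependence on the Slate Size}
\label{sec:slates}
A larger slate can force the policy to face several urns at once, and their costs add, as in the usual direct-sum constructions for combinatorial online learning~\cite{abl}.

\begin{proposition}[Several urns]
\label{prop:slates}
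In the setting of Theorem~\ref{thm:main}, let $r=\min\{K,n-K\}$. For every policy, there are valuation laws under which $R_k(T)\ge\frac{rV_{\max}}{40}\sqrt{\alpha_kT}$.
\end{proposition}

Appendix~\ref{app:slates} gives the proof.

\section{Discussion and Conclusion}
\label{sec:conclusion}
The group lower bound comes down to a gap between two random walks: the benchmark knows at least $6\alpha_kT$ signs, and in an average round the policy knows at most $\alpha_kT/2$ of them. The proof in~\cite{lz} is also short on the page, but it relies on the divergence chain rule and the Bretagnolle--Huber inequality to show that the policy cannot learn. Here that role is played by the identity $\E[A_tX]=\E[A_tX_t]$, and the only estimate, \eqref{eq:signs}, is derived in two sentences. Giving all other items the same value also removes the anchor items of~\cite{lz} and the comparison of slates by cases.

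\paragraph{Limitations.}
Our hard instance is one of $M+1$ Bernoulli instances, indexed by $X$, whereas the testing proof finds one among two. The argument also makes no use of the restriction to selected-item feedback. It therefore does not recover the factor $\sqrt n$ known for ordinary bandits~\cite{acfs}, which the theorem of~\cite{lz} does not claim either. We have not optimized the constant.

\paragraph{Future work.}
Under selected-item feedback, a policy must divide its observations among the urns. It would be interesting to know whether counting the tickets seen from each urn gives an equally short proof with the optimal dependence on $n$ and $K$.

\appendix
\section{Omitted Proofs}

\subsection{Proof of Proposition~\ref{prop:slates}: Several Urns}
\label{app:slates}
\begin{proof}
Keep $V_{\max}=1$, $m$, and $M$ as in the proof of Theorem~\ref{thm:main}. Give each item $j\le r$ its own independent urn, with sign sum $X^{(j)}$. Each member of $g_k$ draws independently from all $r$ urns to value these items, and all other valuations equal $1/2$.

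Since $r\le K\le n-r$, every subset of the first $r$ items can be completed to a slate using only the other $n-r$ items. Therefore
\[
v_k^{*,K}=\frac K2+\frac1{2M}\sum_{j=1}^r\bigl[X^{(j)}\bigr]_+ ,
\]
and the regret averaged over the urns is a sum of $r$ expressions of the form~\eqref{eq:regret}, one per item. For item $j$, add the other urns and their draws to the conditioning that precedes~\eqref{eq:unseen}. They are independent of urn $j$ and its draws, so~\eqref{eq:unseen} still holds. Each of the $r$ expressions is thus at least $\sqrt m/40$, and some fixed choice of urns has regret at least $r\sqrt m/40$.
\end{proof}

\end{document}
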